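# Ghost edges in the nonlinear Fourier approximation of functions with generic jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise smooth function can be approximated by its first $N$ Fourier terms or by its $N$ largest ones. We ask where the error of the second method is located, and how large it is in norms other than $L^2$. Suppose that the function has $J\ge2$ jumps on the circle, whose distances to one of them are rationally independent modulo 1. We show that the nonlinear approximants converge at every point, but uniformly on no interval: Gibbs oscillations develop at a dense set of points where there is no jump. For almost all positions of the jumps, the $L^p$ error on any interval is $N^{-\min(1/p,\;1/2+1/(2J))+o(1)}$, $1\le p\le\infty$. For $p<2J/(J+1)$, keeping the largest coefficients is then worse, by a power of $N$, than keeping the first ones. In this range of $p$, piecewise polynomials with $J$ breakpoints satisfy the upper bound for all positions, without the $o(1)$. For the piecewise stationary processes of Cohen and d'Ales, with mean square differentiable pieces of nonzero variance, the mean of the squared $L^1$ error is $N^{-1+o(1)}$, against $O(N^{-2}\log^2N)$ for linear approximation.

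**Key words.** nonlinear approximation, Fourier series, Gibbs phenomenon, Diophantine approximation, stochastic process

**AMS subject classifications.** 42A10, 42A20, 41A25, 60G12

## 1. Introduction.

Let $f$ be a function on $\mathbb T=\mathbb R/\mathbb Z$ with Fourier coefficients $c_k=c_k(f)$, and write $e(x)=e^{2\pi ix}$. With a budget of $N$ terms, one can keep either the lowest frequencies or the largest coefficients:

$$\mathcal L_Nf(x)=\sum_{|k|<N/2}c_ke(kx),\qquad \mathcal A_Nf(x)=\sum_{k\in E_N}c_ke(kx).\tag{1.1}$$

Here $E_N$ is a set of $N$ integers such that $|c_l|\le|c_k|$ whenever $k\in E_N$ and $l\notin E_N$. Our results hold however ties are broken. The second method is nonlinear, and is also called thresholding or greedy approximation. In $L^2$ it is the best choice of $N$ terms.

Cohen and d'Ales (1997) compared the two methods on random functions that are smooth between the points of a Poisson process. They showed that neither mean square error decays faster than $1/N$, whereas the rate of nonlinear wavelet approximation is unaffected by the jumps. Their interpretation was that, for such signals, the two rules in (1.1) select nearly the same terms. They also observed that their wavelet estimates extend to other norms by unconditionality. This matters for images, where DeVore, Jawerth, and Lucier (1992) have argued in favor of $L^1$.

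The trigonometric system is unconditional in $L^p$ only for $p=2$. This leaves a simple question: *on piecewise smooth signals, does $\mathcal A_N$ still behave like $\mathcal L_N$ when the error is measured in another norm, or away from the jumps?*

For general functions, $\mathcal A_N$ is known to behave badly. Körner (1996) constructed $f\in L^2$ for which it diverges almost everywhere, and Córdoba and Fernández (1998) gave examples of divergence in $L^p$, $p<2$. Temlyakov (1998) proved that

$$\|f-\mathcal A_Nf\|_p\le\big(1+3N^{|1/p-1/2|}\big)\,\sigma_N(f)_p,\tag{1.2}$$

where $\sigma_N(f)_p$ is the error of best $N$-term trigonometric approximation, and that the power of $N$ is sharp. Conditions on the coefficients that ensure convergence were studied by Konyagin and Temlyakov (2003). The negative results in this theory rest on specially constructed series. To our knowledge, the $L^1$ rate has not been determined even for the indicator function of an interval.

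We show that the answer to our question is negative already in that case. If $f=\mathbf 1_{[0,d]}$ with $d=\sqrt2-1$, then on every arc $I$

$$\|f-\mathcal A_Nf\|_{L^1(I)}\asymp N^{-3/4},\qquad\text{while}\qquad\|f-\mathcal L_Nf\|_1=O(N^{-1}\log N).\tag{1.3}$$

The reason is that thresholding creates Gibbs oscillations at integer combinations of the jump positions. We call these points *ghost edges*. With $J$ generic jumps, the exponent $3/4$ becomes $1/2+1/(2J)$. Thus, for $p<2$, a typical step function with many jumps comes close to the worst case in (1.2).

The proofs describe $E_N$ by the points of a lattice that lie in a curved body of dimension $J$. This is a cut-and-project construction, and the ghost edges are analogous to the diffraction peaks of a quasicrystal (Hof (1995)). It lets us adapt two techniques from the study of Lebesgue constants of multiple Fourier series, surveyed by Liflyand (1995). Lower bounds come from a curved piece of the boundary. Upper bounds come from comparing a set of frequencies with its translates, as in Yudin and Yudin (1977).

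Section 2 introduces the functions under study and recalls their linear approximation. Section 3 describes the set $E_N$, and section 4 establishes the existence of the ghost edges. The $L^p$ rates are proved in section 5 and applied to random functions in section 6.

## 2. Piecewise smooth functions and linear approximation.

We write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $|\cdot|$ for the maximum norm of a vector or the measure of a set. Arcs have positive length. The constants $c,C>0$ may depend on $f$, $p$ and the arc under consideration, but not on $N$.

Let $J\ge2$. We say that $f$ is *piecewise smooth with $J$ jumps* if, as a distribution on $\mathbb T$,

$$f'=\sum_{j=1}^Ja_j\delta_{d_j}+g,\qquad a_j\ne0,\quad g\in L^2(\mathbb T),\tag{2.1}$$

with distinct $d_j$. When $J=2$, we also require that $g$ have bounded variation. Step functions and piecewise $C^2$ functions with at least two jumps are of this type. The total variation of $f$ is $V=\sum|a_j|+\|g\|_1$.

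The linear error $f-\mathcal L_Nf$ is the convolution of $f'$ with

$$t_N(x)=\sum_{|k|\ge N/2}\frac{e(kx)}{2\pi ik}=O\big(\min(1,(N\|x\|)^{-1})\big).$$

Hence, for $N\ge2$ and with constants depending only on $p$,

$$\|f-\mathcal L_Nf\|_p\le CVN^{-1/p}\quad(1<p\le\infty),\qquad\|f-\mathcal L_Nf\|_1\le CV\frac{\log N}N.\tag{2.2}$$

These bounds hold for all functions of bounded variation. Moreover, $\|g*t_N\|_2\le\|g\|_2/N$. The linear error is therefore $O(1/N)$ in $L^2(I)$ on any closed arc $I$ that contains no jump.

The nonlinear error will depend on the arithmetic of the jumps. After a translation we assume that $d_J=0$, and we set $d=(d_1,\dots,d_{J-1})\in\mathbb T^{J-1}$. The jumps are called *independent* if $m\cdot d\notin\mathbb Z$ for all nonzero $m\in\mathbb Z^{J-1}$. In that case, let $M_N$ be the largest integer $M\ge0$ such that

$$\|m\cdot d\|\ge M/N\qquad\text{whenever }0<|m|\le M.\tag{2.3}$$

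This sequence is nondecreasing and tends to infinity. We need three facts about it.

- The points $m\cdot d$, $m\in\{0,\dots,M_N\}^{J-1}$, are $M_N/N$-separated. Hence $M_N^J\le N$.
- The set of $d$ for which (2.3) fails has measure at most $(2M+1)^{J-1}\,2M/N$. The Borel–Cantelli lemma along $N=2^i$ shows that $M_N=N^{1/J+o(1)}$ for all $d$ in a set $\Omega_J$ of full measure.
- If $\|m\cdot d\|\ge c|m|^{-(J-1)}$ for all $m\neq0$, then $M_N\asymp N^{1/J}$. Such $d$ are called *badly approximable*. A classical example is $d_j=2^{j/J}$ modulo 1.

## 3. The set of largest coefficients.

Consider first $f=\mathbf 1_{[0,d]}$, for which $|c_k|=|\sin\pi kd|/(\pi|k|)$. Among the frequencies of size about $N$, thresholding discards those for which $kd$ is close to an integer. Locally in $k$, it acts as a filter of period $1/d$, and such a filter produces echoes at the multiples of $d$. This section makes that picture quantitative.

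For $f$ as in (2.1), put $g_k=c_k(g)$ and

$$W(\theta)=a_J+\sum_{j<J}a_je(-\theta_j),\qquad\rho(\theta)=|W(\theta)|,\qquad\theta\in\mathbb T^{J-1}.$$

Then $2\pi ikc_k=W(kd)+g_k$. Define the real number $n=n(N)$ by $\min_{k\in E_N}|c_k|=1/(2\pi n)$. For $k\ne0$,

$$|W(kd)+g_k|>|k|/n\ \Rightarrow\ k\in E_N,\qquad|W(kd)+g_k|<|k|/n\ \Rightarrow\ k\notin E_N.\tag{3.1}$$

In particular, $E_N\subset[-Vn,Vn]$ and $N\le2Vn+1$. We normalize the coefficients of the error by

$$b_k=2\pi in\,c_k(f-\mathcal A_Nf),\qquad\text{so that}\qquad|b_k|\le\min(1,Vn/|k|).\tag{3.2}$$

From now until Theorem 3, the jumps are assumed independent and $N$ is large. Let

$$X=\mathbb R\times\mathbb T^{J-1},\qquad z_k=(k/n,kd)\in X.$$

By Weyl's theorem, $n^{-1}\sum_k\delta_{z_k}$ converges vaguely to Lebesgue measure on $X$. Since $g_k\to0$ and graphs over $\mathbb T^{J-1}$ are null sets, (3.1) gives

$$N/n\to|\{(u,\theta):|u|\le\rho(\theta)\}|=2\int\rho.\tag{3.3}$$

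The numbers $b_k$ will be compared with the samples at $z_k$ of the function

$$\Phi(u,\theta)=\begin{cases}W(\theta)/u&\text{if }|u|>\rho(\theta),\\0&\text{otherwise.}\end{cases}\tag{3.4}$$

This function does not depend on $N$. It is odd in $u$, bounded by 1, and $\|\Phi\|_2^2=2\int\rho$.

We equip $\widehat X=\mathbb R\times\mathbb Z^{J-1}$ with the product of Lebesgue measure and counting measure. For $\xi=(y,m)\in\widehat X$ and $z\in X$, we use the transforms

$$\widehat F(\xi)=\int_XF(z)e(\xi\cdot z)\,dz,\qquad\check H(z)=\int_{\widehat X}H(\xi)e(-\xi\cdot z)\,d\xi.$$

The ball $B_R=\{|\xi|\le R\}$ has measure comparable to $R^J$ for $R\ge1$. Finally, with $\Lambda=2+2\pi V$, let

$$S_h=\{(u,\theta):\big||u|-\rho(\theta)\big|\le h\},\qquad w_h(u,\theta)=\mathbf 1_{S_{\Lambda h}}(u,\theta)+\min(1,h/|u|).$$

We have $|S_h|\le4h$, and hence $\int_Xw_h^2\le Ch$, for all $h>0$.

**LEMMA 1.** *For $z\in X$, $h>0$ and $v\in\mathbb R^J$ with $|v|\le h$,*

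$$|\Phi(z+v)-\Phi(z)|\le Cw_h(z).\tag{3.5}$$

*Consequently, for $R\ge1$,*

$$\int_{|\xi|>R}|\widehat\Phi|^2\le C/R.\tag{3.6}$$

*Proof.* Write $z=(u,\theta)$ and $v=(v_0,v')$. We may assume that $z\notin S_{\Lambda h}$. The function $|u|-\rho(\theta)$ is $(1+2\pi V)$-Lipschitz, so it has the same sign at $z$ and at $z+v$. If this sign is negative, both values of $\Phi$ vanish. Otherwise $|u|>2h$, and

$$\Phi(z+v)-\Phi(z)=\frac{W(\theta+v')-W(\theta)-v_0\Phi(z)}{u+v_0}=O(h/|u|).$$

This proves (3.5). By Plancherel's formula, $\int|\widehat\Phi(\xi)|^2|1-e(v\cdot\xi)|^2d\xi\le C/R$ for $|v|\le1/R$. When $|\xi|>R$, the mean of $|1-e(v\cdot\xi)|^2$ over these $v$ is at least 1. This gives (3.6). □

We return from $\widehat X$ to the circle through the map

$$\pi_n(y,m)=m\cdot d+y/n\pmod1.$$

Let $K=\kappa M_N$. By (3.3), we can fix $0<\kappa\le1/4$ so that $4K/n<M_N/N$ for large $N$. Then (2.3) shows that $\pi_n$ is injective on $B_{2K}$. Note also that $K\to\infty$ and $K^J\le Cn$.

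For $H\in L^2(B_{2K})$, define $\Pi H$ on $\mathbb T$ by $\Pi H(\pi_n\xi)=H(\xi)$, and by zero outside $\pi_n(B_{2K})$. A change of variables gives

$$\|\Pi H\|_p^p=\frac1n\int|H|^p,\qquad c_k(\Pi H)=\frac1n\check H(z_k).\tag{3.7}$$

**LEMMA 2.** *For $h\ge1/K$, the set $S_h$ contains at most $Cnh$ of the points $z_k$, and $\sum_kw_h(z_k)^2\le Cnh$.*

*Proof.* We use the argument of the large sieve. By (3.7) and Parseval's identity, $\sum_k|\check H(z_k)|^2=n\|H\|_2^2$. Given $z\in X$, take $H(\xi)=e(\xi\cdot z)$ on $B=B_{K/(6J)}$, and zero elsewhere. If $z_k$ is within distance $1/K$ of $z$, then $\operatorname{Re}\check H(z_k)\ge|B|/2$. The number of such $k$ is therefore at most $4n/|B|\le CnK^{-J}$.

Integrate this bound over $z\in S_{h+\Lambda/K}$, a set of measure at most $Ch$. Each $z_k\in S_h$ contributes $(2/K)^J$ to the integral, which proves the first claim. The second follows because $\sum_k\min(1,nh/|k|)^2\le Cnh$ when $nh\ge1$. □

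The next result says that, up to a small remainder, the error is the fixed function $\widehat\Phi$ wrapped around the circle.

**PROPOSITION 1.** *For large $N$,*

$$\big\|2\pi i(f-\mathcal A_Nf)-\Pi(\widehat\Phi\mathbf 1_{B_K})\big\|_2^2\le\frac C{nK}.\tag{3.8}$$

*Proof.* We first show that

$$\sum_k|b_k-\Phi(z_k)|^2\le Cn/K.\tag{3.9}$$

Let $\Delta=\sum_k\min(1,K|g_k|)^2$. We always have $\Delta\le K^2\|g\|_2^2$. If $g$ has bounded variation, then $|g_k|\le C/|k|$ and $\Delta\le CK$. For every $J\ge2$, our assumptions thus give $\Delta\le CK^{J-1}\le Cn/K$.

Call $k$ exceptional if $|k|\le n/K$, or $|g_k|>1/K$, or $z_k\in S_{1/K}$. By Lemma 2 and the bound on $\Delta$, there are at most $Cn/K$ such integers. Each contributes at most 4 to (3.9). For any other $k$, (3.1) shows that $k\notin E_N$ exactly when $|k|/n>\rho(kd)$. Therefore

$$|b_k-\Phi(z_k)|\le n|g_k|/|k|\le K|g_k|\le1.$$

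These integers contribute at most $\Delta$, and (3.9) follows.

Next choose a Schwartz function $\varphi$ on $\mathbb R^J$ with $0\le\widehat\varphi\le1$, such that $\widehat\varphi=1$ for $|\xi|\le1$ and $\widehat\varphi=0$ for $|\xi|\ge2$. Put $H(\xi)=\widehat\Phi(\xi)\widehat\varphi(\xi/K)$. Then

$$\check H(z)=\int_{\mathbb R^J}\Phi(z-v/K)\varphi(v)\,dv$$

at every $z$, since both sides are continuous. By (3.5), Minkowski's inequality and Lemma 2,

$$\Big(\sum_k|\check H(z_k)-\Phi(z_k)|^2\Big)^{1/2}\le C\int\Big(\sum_kw_{(1+|v|)/K}(z_k)^2\Big)^{1/2}|\varphi(v)|\,dv\le C\sqrt{n/K}.$$

Together with (3.7) and (3.9), this gives $\|2\pi i(f-\mathcal A_Nf)-\Pi H\|_2^2\le C/(nK)$. By (3.6) and (3.7), the same bound holds for $\|\Pi(H-\widehat\Phi\mathbf 1_{B_K})\|_2^2$. □

## 4. Ghost edges.

Proposition 1 places the profile $\widehat\Phi(\cdot,m)$, compressed by the factor $n$, at the point $m\cdot d$. We now bound these profiles from below, counting only those that fall in a given arc.

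**PROPOSITION 2.** *For every arc $I'$, there are constants $A\ge2$, $R_0\ge1$ and $c>0$ such that, for $R\ge R_0$,*

$$\int_{D_R}|\widehat\Phi|\ge cR^{(J-1)/2},\qquad\text{where}\quad D_R=\{\xi=(y,m):R<|\xi|\le AR,\ m\cdot d\in I'\}.\tag{4.1}$$

*Proof.* We test $\Phi$ against a function concentrated near a curved piece of its surface of discontinuity. Choose $\theta^*$ so that all the terms of $W(\theta^*)$ have the same argument. With $t_J=0$,

$$\rho(\theta^*+t)^2=\sum_{i,j=1}^J|a_i||a_j|\cos2\pi(t_i-t_j).$$

Thus $\rho$ is smooth and positive near $\theta^*$, with negative definite Hessian. Let $\chi\ge0$ be smooth, of integral 1, and supported in a small neighborhood of $\theta^*$. Set

$$\nu(y,m)=\int\chi(\theta)\frac{W(\theta)}{\rho(\theta)}\,e(y\rho(\theta)+m\cdot\theta)\,d\theta.$$

This is the Fourier transform of a smooth, compactly supported density on a hypersurface of $\mathbb R^J$ with nonvanishing Gaussian curvature. Hence

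$$|\nu(\xi)|\le C|\xi|^{-(J-1)/2}\tag{4.2}$$

(Stein (1993), Chapter VIII, Theorem 1). Fix $A\ge2$ so large that the gradient of the phase has size at least $|m|/2$ when $|y|\le2R$ and $|m|>AR$. Integration by parts gives $|\nu(y,m)|\le C|m|^{-J}$ in that region.

Let $\eta\ge0$ be smooth, nonzero and supported in $(1,2)$, and put $\psi(t)=\int\eta(y)e(-ty)\,dy$. Then

$$\int_{\mathbb R}\psi=0,\qquad\gamma:=\int_0^\infty\psi=\int\frac{\eta(y)}{2\pi iy}\,dy\ne0.$$

Our test function and its transform are

$$T_R(u,\theta)=\chi(\theta)\frac{W(\theta)}{\rho(\theta)}R\,\psi\big(R(u-\rho(\theta))\big),\qquad\widehat T_R(y,m)=\eta(y/R)\,\nu(y,m).$$

For $v\in\mathbb T^{J-1}$, consider

$$P_R(v)=\int_X\Phi(u,\theta-v)\overline{T_R(u,\theta)}\,du\,d\theta=\iint\chi(\theta)\frac{\overline{W(\theta)}}{\rho(\theta)}\,\Phi\Big(\rho(\theta)+\frac tR,\theta-v\Big)\overline{\psi(t)}\,dt\,d\theta.$$

We have $|P_R(v)|\le\|\psi\|_1$, and we let $R\to\infty$ by dominated convergence.

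- If $v=0$, the value of $\Phi$ tends to $W(\theta)/\rho(\theta)$ for $t>0$ and to 0 for $t<0$. Thus $P_R(0)\to\bar\gamma$.
- If $v\ne0$, then $\rho(\theta-v)^2-\rho(\theta)^2$ is a nonzero trigonometric polynomial, because each $e(-\theta_j)$ occurs in $\rho^2$ with coefficient $a_j\bar a_J\ne0$. For almost every $\theta$, the function $\Phi(\cdot,\theta-v)$ is therefore continuous at $\rho(\theta)$. Since $\int\psi=0$, we get $P_R(v)\to0$.

Now take a smooth nonzero function $\beta$ supported in $I'$, with $0\le\beta\le1$. As $ld\ne0$ in $\mathbb T^{J-1}$ for $l\ne0$, Plancherel's formula yields

$$\int_{\widehat X}\beta(m\cdot d)\,\widehat\Phi\,\overline{\widehat T_R}=\sum_{l\in\mathbb Z}c_l(\beta)P_R(ld)\longrightarrow c_0(\beta)\bar\gamma\ne0.$$

By the Schwarz inequality, the region $|m|>AR$ contributes $O(R^{-J/2})$ to the left side. By (4.2), the rest has modulus at most $CR^{-(J-1)/2}\int_{D_R}|\widehat\Phi|$. This proves (4.1). □

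**THEOREM 1.** *Let $f$ be piecewise smooth with $J\ge2$ independent jumps.*

(i) *The functions $\mathcal A_Nf$ are uniformly bounded, and $\mathcal A_Nf(x)\to\frac12(f(x+)+f(x-))$ at every $x$.*

(ii) *For each $m\in\mathbb Z^{J-1}$, the functions $y\mapsto(f-\mathcal A_Nf)(m\cdot d+y/N)$ converge in $L^2_{\rm loc}(\mathbb R)$. The points $m\cdot d$ for which the limit is nonzero are dense in $\mathbb T$.*

(iii) *We have $N\|f-\mathcal A_Nf\|_2^2\to\pi^{-2}(\int\rho)^2$ and $N\|f-\mathcal L_Nf\|_2^2\to\pi^{-2}\int\rho^2$.*

*Proof.* Since $E_N\subset[-Vn,Vn]$,

$$\sum_{|k|\le Vn}c_ke(kx)-\mathcal A_Nf(x)=\frac1{2\pi in}\sum_{|k|\le Vn}b_ke(kx).\tag{4.3}$$

The right side is bounded, by (3.2). The partial sums on the left are uniformly bounded and converge to $\frac12(f(x+)+f(x-))$, by the Dirichlet–Jordan theorem. For (i), it remains to show that the right side tends to 0.

By (3.9), replacing $b_k$ with $\Phi(z_k)$ changes it by $O(K^{-1/2})$. Let $G$ be the closed subgroup of $\mathbb T^{J-1}\times\mathbb T$ generated by $(d,x)$. The measures $n^{-1}\sum_k\delta_{(k/n,kd,kx)}$ converge vaguely to the product of $du$ and the Haar measure of $G$. The function

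$$(u,\theta,\omega)\mapsto\mathbf 1_{|u|\le V}\,\Phi(u,\theta)e(\omega)$$

is bounded and compactly supported. It is continuous outside the null set where $|u|$ equals $\rho(\theta)$ or $V$. Its integral vanishes because it is odd in $u$. This proves (i).

Pulling (3.8) back by $\pi_n$, we obtain

$$\int_{B_K}\big|2\pi i(f-\mathcal A_Nf)(m\cdot d+y/n)-\widehat\Phi(y,m)\big|^2\le C/K\to0.$$

By (3.3), the limit in (ii) exists and is a dilate of $\widehat\Phi(\cdot,m)/(2\pi i)$. Density follows from Proposition 2.

Finally, (3.7) and (3.8) give $4\pi^2n\|f-\mathcal A_Nf\|_2^2\to\|\Phi\|_2^2=2\int\rho$. With (3.3), this is the first limit in (iii). The second follows by partial summation, since the averages of $|W(kd)+g_k|^2$ over $1\le\pm k\le L$ tend to $\int\rho^2$. □

*Remark.* Sawa (1985) proved that $(E|\sum a_j\zeta_j|)^2\ge\frac\pi4\sum|a_j|^2$ for independent $\zeta_j$ uniform on the unit circle. By (iii), thresholding therefore improves the squared $L^2$ error asymptotically by a factor of at most $4/\pi$, about 1.05 dB. The next section shows what this gain costs in other norms.

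## 5. Nonlinear approximation in $L^p$.

The critical exponent $p_J$ is given by

$$\frac1{p_J}=\frac12+\frac1{2J}.$$

For $p>p_J$, the order of the error is set by the strongest ghost edges. For $p<p_J$, it is set by the many weak ones. Define

$$\Gamma_p(N)=N^{-1/p}\times\begin{cases}M_N^{J/p-(J+1)/2},&1\le p<p_J,\\(\log M_N)^{1/p},&p=p_J,\\1,&p_J<p\le\infty.\end{cases}$$

**THEOREM 2.** *Let $f$ be piecewise smooth with $J\ge2$ independent jumps, let $I$ be an arc or the whole circle, and let $1\le p\le\infty$. For large $N$,*

$$c\,\Gamma_p(N)\le\|f-\mathcal A_Nf\|_{L^p(I)}\le C\big(\Gamma_p(N)+(NM_N)^{-1/2}\big).\tag{5.1}$$

*In particular, if $d$ belongs to the set $\Omega_J$ of full measure,*

$$\|f-\mathcal A_Nf\|_{L^p(I)}=N^{-\min(1/p,\,1/p_J)+o(1)}.\tag{5.2}$$

*If $d$ is badly approximable,*

$$\|f-\mathcal A_Nf\|_{L^p(I)}\asymp\begin{cases}N^{-1/p_J},&1\le p<p_J,\\(N^{-1}\log N)^{1/p_J},&p=p_J,\\N^{-1/p},&p_J<p\le\infty.\end{cases}\tag{5.3}$$

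*Proof.* By section 2, it is enough to prove (5.1). For finite $p$, put $\tau=J-p(J+1)/2$. This number has the sign of $p_J-p$.

We start with the upper bound for $p\le2$. By (3.6) and Hölder's inequality,

$$\int_{R<|\xi|\le2R}|\widehat\Phi|^p\le CR^{J(1-p/2)}R^{-p/2}=CR^\tau.$$

Summing over dyadic $R\le K$ and using (3.7), we get $\|\Pi(\widehat\Phi\mathbf 1_{B_K})\|_p\le C\Gamma_p(N)$. Proposition 1 bounds the remainder by $C(NM_N)^{-1/2}$. For $p>2$, we interpolate between the $L^\infty$ and $L^2$ bounds of Theorem 1.

For the lower bound, apply Proposition 2 to a closed arc $I'$ in the interior of $I$. Let $R_0\le R\le\epsilon K$, where $\epsilon\le1/A$ will be a small constant. Then $D_R\subset B_K$. The set $U_R=\pi_n(D_R)$ has measure at most $CR^J/n$. It lies in $I$ for large $N$, since $K/n\to0$. By Propositions 1 and 2 and the Schwarz inequality,

$$2\pi\int_{U_R}|f-\mathcal A_Nf|\ge\frac{cR^{(J-1)/2}}n-C\Big(\frac{R^J}n\Big)^{1/2}(nK)^{-1/2}\ge\frac{R^{(J-1)/2}}n\,(c-C\sqrt\epsilon).$$

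Fix $\epsilon$ so that the last factor is positive. Hölder's inequality gives

$$\int_{U_R}|f-\mathcal A_Nf|^p\ge\frac{cR^\tau}n\quad(p<\infty),\qquad\|f-\mathcal A_Nf\|_{L^\infty(U_R)}\ge cR^{-(J+1)/2}.$$

For $p>p_J$, take $R=R_0$. For $p<p_J$, take $R=\epsilon K$. For $p=p_J$, sum over $R=R_0A^i\le\epsilon K$. The corresponding sets $U_R$ are disjoint, because $\pi_n$ is injective on $B_K$. In each case we obtain the lower bound in (5.1). □

*Remarks.*

- The case $p=\infty$ shows that $\mathcal A_Nf$ converges uniformly on no arc, even one on which $f$ is constant. The case $p=2$ shows that, on a closed arc without jumps, the error is of order $N^{-1/2}$, against $O(N^{-1})$ for $\mathcal L_N$.
- The loss is not confined to a small set. In (5.3), the $L^1(I)$ and $L^p(I)$ norms are comparable for $1<p<p_J$. By Hölder's inequality, the error exceeds $cN^{-1/p_J}$ on a fixed proportion of $I$.
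- For $p<p_J$ and $d\in\Omega_J$, (2.2) and (5.2) give
$$\frac{\|f-\mathcal A_Nf\|_p}{\sigma_N(f)_p}\ge\frac{\|f-\mathcal A_Nf\|_p}{\|f-\mathcal L_Nf\|_p}\ge N^{\frac1p-\frac12-\frac1{2J}-o(1)}.$$
As $J\to\infty$, the exponent tends to that of (1.2).

The upper bound in (5.1) deteriorates when $d$ is very well approximable. For piecewise polynomials, a different argument removes all arithmetic assumptions and gives an endpoint estimate.

**THEOREM 3.** *Let $f$ be a piecewise polynomial on $\mathbb T$ with $J\ge2$ breakpoints in arbitrary positions. Then, for all $N\ge1$ and $\lambda>0$,*

$$\big|\{x:|f(x)-\mathcal A_Nf(x)|>\lambda\}\big|\le\frac C{N\lambda^{p_J}}.\tag{5.4}$$

*In particular, $\|f-\mathcal A_Nf\|_p\le CN^{-1/p_J}$ for $1\le p<p_J$.*

*Proof.* We may assume that $f$ is nonconstant and that $N$ is large. Statements (3.1) and (3.2) do not use independence or the condition $a_j\ne0$. Since $N\le2Vn+1$, it is enough to prove (5.4) with $n$ in place of $N$. If the pieces have degree less than $\ell$, integration by parts gives

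$$2\pi ic_k=\sum_{s=1}^\ell W_s(kd)k^{-s},\qquad k\ne0,$$

where $W_1=W$ and each $W_s$ is a linear combination of $1$ and the $e(-\theta_j)$.

Let $n^{-1/2}\le h\le1$, and let $q$ be an integer with $1\le q\le nh$ and $\|qd_j\|\le h$ for all $j$. We claim that

$$\sum_k|b_{k+q}-b_k|^2\le Cnh.\tag{5.5}$$

We first count the $k$ for which exactly one of $k$ and $k+q$ belongs to $E_N$. Choose $v\in\mathbb R^{J-1}$ congruent to $qd$ with $|v|\le h$, and set $v_J=0$. For $0\le k_0<q$, put $k(t)=k_0+tq/h$ and

$$F(t)=n^2\Big|\sum_{s=1}^\ell W_s(k_0d+tv/h)\,k(t)^{\ell-s}\Big|^2-k(t)^{2\ell}.$$

If $t\in h\mathbb Z$ and $k=k(t)\ne0$, then $F(t)=k^{2\ell}(|2\pi nc_k|^2-1)$. Each change of membership between consecutive nonzero terms of the progression $k_0+q\mathbb Z$ therefore gives a zero of $F$. A zero is obtained in this way at most twice.

The real analytic function $F$ is not identically zero, since it tends to $-\infty$. It is annihilated by

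$$\prod_{j,j'=1}^J\Big(\frac d{dt}-2\pi i\,\frac{v_j-v_{j'}}h\Big)^{2\ell+1}.$$

This is a monic operator of order $D=(2\ell+1)J^2$, whose coefficients are bounded in terms of $J$ and $\ell$. Suppose that $F$ has $D$ zeros in an interval of length $\epsilon\le1$. By Rolle's theorem, $\sup|F^{(j)}|\le\epsilon^{D-j}\sup|F^{(D)}|$ on this interval for $j<D$. The differential equation then gives $\sup|F^{(D)}|\le C\epsilon\sup|F^{(D)}|$. For small $\epsilon$ this forces $F=0$, which is excluded. Thus $F$ has $O(1)$ zeros per unit length.

Changes of membership occur only where $|k(t)|\le(V+1)n$. This is an interval of length $2(V+1)nh/q\ge1$. Summing over $k_0$, we find at most $Cnh$ changes, and each contributes at most 1 to (5.5).

The integers $|k|\le2nh$ also contribute at most $Cnh$. The remaining nonzero terms have $|k|>2nh$ and $k,k+q\notin E_N$. For these,

$$(k+q)b_{k+q}-kb_k=n\big(W((k+q)d)-W(kd)+O(1/|k|)\big)=O(nh),$$

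because $1/|k|\le1/(nh)\le h$. Since $|qb_{k+q}|\le nh$, we obtain $|b_{k+q}-b_k|\le Cnh/|k|$. Summing the squares completes the proof of (5.5).

By Parseval's identity, (5.5) reads

$$\int_{\mathbb T}|f-\mathcal A_Nf|^2\,|1-e(qx)|^2\,dx\le Ch/n.\tag{5.6}$$

Let $R$ be an integer with $1\le R\le n^{1/J}$, and divide $[0,1)\times\mathbb T^{J-1}$ into $R^J$ cubes of side $h=1/R$. One cube contains $z_k$ for a set $Q$ of at least $n/R^J$ integers $k$. Inequality (5.6) holds for every difference $q$ of two elements of $Q$. Averaging over all pairs, we get

$$\int|f-\mathcal A_Nf|^2(1-|Z|^2)\le\frac C{nR},\qquad\text{where}\quad Z(x)=\frac1{\#Q}\sum_{k\in Q}e(kx).$$

Since $\|Z\|_2^2=1/\#Q$, the set where $|Z|^2>1/2$ has measure at most $2R^J/n$. Chebyshev's inequality on its complement gives

$$|\{|f-\mathcal A_Nf|>\lambda\}|\le\frac{2R^J}n+\frac C{nR\lambda^2}.$$

For $n^{-1/p_J}\le\lambda\le1$, the choice $R=\lfloor\lambda^{-2/(J+1)}\rfloor$ proves (5.4). For smaller $\lambda$ the estimate is trivial. For $\lambda>1$ it follows from $\|f-\mathcal A_Nf\|_2^2\le C/N$. Integration in $\lambda$ gives the $L^p$ bound. □

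By (5.3), the weak type estimate (5.4) cannot be replaced with the corresponding strong one. For the simplest signal, we obtain the following dichotomy.

**COROLLARY.** *Let $f=\mathbf 1_{[0,d]}$ with $0<d<1$. If $d$ is rational, then $\|f-\mathcal A_Nf\|_1=O(N^{-1}\log N)$. If $d$ is irrational, then*

$$0<\limsup_{N\to\infty}N^{3/4}\|f-\mathcal A_Nf\|_1<\infty.$$

*Proof.* If $d$ has denominator $q$, then $W(kd)$ is a constant $w$ on each residue class modulo $q$. On a class with $w\ne0$, the discarded frequencies are those with $|k|>n|w|$, up to two ties. The restriction to a class is a contraction of $L^1$. The error is thus bounded by $O(1/n)$ plus a fixed number of terms $C\|t_{N'}\|_1$ with $N'\asymp n\ge cN$.

If $d$ is irrational, the upper bound is Theorem 3. Let $q$ be the denominator of a continued fraction convergent of $d$. Then $\|md\|>1/(2q)$ for $0<|m|<q$, so that $M_N\ge q-1$ for $N=2q^2$. The lower bound follows from (5.1). □

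## 6. Application to piecewise stationary processes.

We recall the model of Cohen and d'Ales (1997). A Poisson process of intensity $\mu>0$ cuts $[0,1]$ at points $x_1<\dots<x_L$. On the resulting intervals, $s$ coincides with independent copies $s_0,\dots,s_L$ of a stationary process, which are also independent of the cuts. As in their theorem on Fourier approximation, we assume that this stationary process is differentiable in mean square. It then has a version with paths in $H^1[0,1]$ and $E\|s_0\|_{H^1}^2<\infty$.

We regard $s$ as a function on $\mathbb T$. Let $J$ be its number of jumps, including a possible jump at the origin. Ties in $E_N$ are broken by any measurable rule.

**THEOREM 4.** *Assume that the stationary pieces are differentiable in mean square and have nonzero variance. Almost surely on the event $J\ge3$, the conclusions of Theorem 1 and the rate (5.2) hold for $s$. Moreover, if $I$ is an arc or the whole circle and $1\le p\le2$, then*

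$$E\big(\|s-\mathcal A_Ns\|_{L^p(I)}^2\big)=N^{-1+o(1)},\tag{6.1}$$

*whereas*

$$E\big(\|s-\mathcal L_Ns\|_p^2\big)\le CN^{-2/p}\quad(1<p\le2),\qquad E\big(\|s-\mathcal L_Ns\|_1^2\big)\le C\frac{\log^2N}{N^2}.\tag{6.2}$$

*Proof.* Condition on $L$, and select $j\ge2$ of the points $0,x_1,\dots,x_L$ by their indices. Their differences from one of them have an absolutely continuous joint law, and so belong to $\Omega_j$ almost surely. There are finitely many selections, so this applies to the actual jumps of $s$. On $J\ge3$, the path is piecewise smooth in the sense of (2.1). The first assertion follows from Theorems 1 and 2.

The variation of $s$ on $\mathbb T$ satisfies $V\le C\sum_{i=0}^L\|s_i\|_{H^1}$. Hence $E(V^2)<\infty$, and (2.2) gives (6.2). The upper bound in (6.1) follows from

$$\|s-\mathcal A_Ns\|_{L^p(I)}\le\|s-\mathcal A_Ns\|_2\le\|s-\mathcal L_Ns\|_2.$$

For the lower bound, it is enough to consider $p=1$. Given the cuts, the differences $s_i(x_i)-s_{i-1}(x_i)$ with odd $i$ are independent, and each has nonzero variance. Since $L$ is unbounded, $P(J\ge J_0)>0$ for every $J_0$.

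Let $\epsilon>0$, and choose $J_0\ge3$ with $1/J_0<\epsilon$. Almost surely on $J\ge J_0$, (5.2) gives

$$N^{1+\epsilon}\|s-\mathcal A_Ns\|_{L^1(I)}^2=N^{\epsilon-1/J+o(1)}\to\infty.$$

By Fatou's lemma, the expectation of the left side also tends to infinity. This proves (6.1). □

*Remarks.*

- Within the range $1\le p\le2$, the two Fourier methods thus have the same exponent on this model only for $p=2$. For $p<2$, the root mean square error of thresholding exceeds that of linear approximation by a factor of at least $N^{1/p-1/2-o(1)}$. This is the largest power allowed by (1.2).
- We have not identified the factor $N^{o(1)}$ in (6.1). Our method would require tracking the dependence of the constants on $J$. Rough pieces and bidimensional signals are also not treated here.
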